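\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Tolerance-Independent Task-Space Complexity for Linear Systems with Three or More Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
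\maketitle

\begin{abstract}
How many controllers are needed to act near-optimally on every task of a family, if a controller sees only the current state? For every compact family of controllable continuous-time linear-quadratic tasks with $n$ states and $m\ge3$ independent inputs, we show that a number of Lipschitz feedback laws independent of $\varepsilon$ attains cost within a factor $1+\varepsilon$ of optimal, on every task and from every initial state. One law suffices on a fixed neighborhood of any such plant, where $\Omega(\varepsilon^{-nm/2})$ linear gains are needed. For $\dot x=Bu$ with $B$ invertible and $n\ge3$, we determine the minimum exactly: at every tolerance it equals a topological covering number of the family. The results assume exact state measurement and give no bound on the Lipschitz constants.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A controller often has to work on a plant whose parameters it is not told. These parameters form the \emph{context} $\theta\in\Theta\subset\R^d$, and each context defines a \emph{task}. In \emph{zero-shot transfer}, a fixed feedback law is applied to a new task with no redesign and no online adaptation. One law is generally expected to lose performance across a range of tasks, so a library of laws is used.

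Cho, Zhang, Du, Dong, and Wu~\cite{cho} formalize the size of this library as the \emph{task-space complexity} at tolerance $\varepsilon$. They prove an upper bound of order $\varepsilon^{-d}$ and, under growth and localization conditions, a lower bound of the same order. Their quantity is relative to a given design procedure. They stress that it is not an intrinsic property of the tasks, and they leave the joint choice of sources and controllers to future work.

We ask \emph{how large the library must be when its members can be arbitrary state-feedback laws $u=\pi(x)$}. Such a law has no memory, no clock, and no access to $\theta$. Different tasks need different inputs at the same state, which suggests that the library must grow as $\varepsilon\to0$. With three or more inputs, this is false. A law can be built so that the trajectories of each plant spend nearly all their time in the places where the law takes the value that this plant needs. Topological obstructions remain, but they do not depend on $\varepsilon$.

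The main results are the following. All concern noise-free systems in continuous time.
\begin{enumerate}
\item \textbf{Removing the context.} For control-affine systems with at least three independent inputs, whose contexts can be told apart from the local dynamics, a law $\pi(x)$ can imitate a context-aware law $w(x,\theta)$ along all trajectories, provided that a homotopy condition holds (Theorem~\ref{thm:emulate}).
\item \textbf{Bounded complexity.} For every compact family of controllable linear-quadratic tasks with at least three independent inputs, the complexity stays bounded as $\varepsilon\to0$. Both system matrices may vary. Near any one such plant the complexity is one (Theorem~\ref{thm:bounded}).
\item \textbf{Exact complexity.} For $\dot x=Bu$ with $B$ invertible and $n\ge3$, near-optimality at any tolerance takes exactly as many laws as stabilization. This number is a topological invariant, and it is at most $4n^2$ (Theorem~\ref{thm:exact} and Corollary~\ref{cor:values}).
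\end{enumerate}

\section{Related Work}\label{sec:related}
\textbf{Coverings of Control Tasks.}
Finite controller covers underlie multiple-model adaptive control~\cite{anderson} and algorithms for contextual Markov decision processes~\cite{modi}. Preiss and Sukhatme~\cite{preiss} count the linear gains needed to approximate the optimal cost of every task within a given factor. We use their multiplicative criterion, require it from every initial state, and allow nonlinear laws. For plants with an unknown input matrix, finite libraries of linear controllers are constructed in~\cite{martensson,fu}. The library in~\cite{fu} has exponential size in the number of inputs.

\textbf{One Controller for Many Plants.}
The closest performance guarantees are those of Miller and Rossi~\cite{millerrossi} and Miller~\cite{miller}. They obtain near-optimal linear-quadratic cost on finite and compact sets of plants with periodic controllers that probe the plant. Those controllers have a clock and a memory. Simultaneous stabilization by static nonlinear feedback is studied in~\cite{petersen,homockqai}, for finite or countable families and without near-optimality. The idea that a reactive policy can keep information in its environment appears in~\cite{peshkin}.

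\textbf{Topology and Oscillatory Constructions.}
Our lower bound uses the classical homotopy of an asymptotically stable field~\cite{krasnoselskii}. Obstructions for parametrized stable fields are studied in~\cite{kvalheim}. Related covering invariants count regions of the state space in motion planning and stabilization~\cite{farber,baryshnikov}. Our upper bound follows the plan of convex integration~\cite{nash,gromov}, in which an error is removed by many fine oscillations. It also borrows the idea of trapping orbits in a small plug~\cite{wilson}, multiscale correctors~\cite{allaire}, and the duality between functions and invariant measures~\cite{sullivan}. The difficulty here is that one oscillation must serve a continuum of plants at once.

\section{Preliminaries}\label{sec:prelim}
A task $\theta=(A,B)$ has dynamics $\dot x=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$, and cost $\int_0^\infty(|x|^2+|u|^2)\,dt$. Other positive definite weights shared by all tasks reduce to these by a change of coordinates. We write $|\cdot|$ for the Euclidean or Frobenius norm.

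\begin{assumption}[Linear task space]\label{ass:linear}
$\Theta$ is a nonempty compact set of controllable pairs $(A,B)$ with $\operatorname{rank}B=m\ge3$.
\end{assumption}

Let $P_\theta\succ0$ solve the Riccati equation, and let $K_\theta=B^\top P_\theta$. The optimal cost from $x_0$ is $x_0^\top P_\theta x_0$, and
\begin{equation}
|x|^2+|u|^2+2x^\top P_\theta(Ax+Bu)=|u+K_\theta x|^2.
\label{eq:regret}
\end{equation}

\begin{definition}[Intrinsic task-space complexity]\label{def:comp}
A \emph{policy} is a locally Lipschitz map $\pi:\R^n\to\R^m$ with $\pi(0)=0$. It \emph{stabilizes} $\theta$ if the origin is globally asymptotically stable under $u=\pi(x)$. It is \emph{$\varepsilon$-optimal} at $\theta$ if, in addition, its cost is at most $(1+\varepsilon)x_0^\top P_\theta x_0$ for every $x_0$. Let $\Comp^*_\varepsilon(\Theta)$ be the least size of a library that contains an $\varepsilon$-optimal policy for each task. Define $\Comp^*_{\rm stab}(\Theta)$ in the same way with stabilizing policies.
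\end{definition}

Multiplying $(A,B)$ by a positive number only rescales time. It changes neither $K_\theta$ nor the properties in Definition~\ref{def:comp}. We may therefore \emph{normalize} $\Theta$ so that $|B|=1$.

\begin{prop}[Linear gains]\label{prop:linear}
Under Assumption~\ref{ass:linear}, suppose $\Theta$ has nonempty interior in the space of pairs $(A,B)$. Then an $\varepsilon$-optimal library of linear policies has $\Omega(\varepsilon^{-nm/2})$ members as $\varepsilon\to0$.
\end{prop}
\begin{proof}
Let $u=-Kx$ be $\varepsilon$-optimal at $\theta$ with $\varepsilon\le1$. Put $A_K=A-BK$, and let $P_K$ be the cost matrix. Then $X=P_K-P_\theta$ is $O(\varepsilon)$. The equation $I+K^\top K=-A_K^\top P_K-P_KA_K$ bounds $|K|$ uniformly. By \eqref{eq:regret}, $(K-K_\theta)^\top(K-K_\theta)=-A_K^\top X-XA_K$, so $|K-K_\theta|=O(\sqrt\varepsilon)$.

Let $(A_0,B_0)$ be an interior task with Riccati solution $P$. The tasks $(A_0+\frac12(BB^\top-B_0B_0^\top)P,\,B)$ have the same solution. For $B$ near $B_0$, their gains $B^\top P$ fill an open subset of $\R^{m\times n}$. Comparing volumes gives the bound.
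\end{proof}

\begin{example}[Some restriction on the dimensions is needed]\label{ex:scalar}
Let $\dot x=\theta x+u$ with $x\in\R$ and $\theta\in[0,1]$, so $K_\theta=\theta+\sqrt{\theta^2+1}$. From $x_0=1$, a stabilizing policy $u=-k(x)x$ has excess cost
\[
\int_0^1\frac{(k-K_\theta)^2}{k-\theta}\,x\,dx\ \ge\ \frac13\int_0^1\min\{1,(k-K_\theta)^2\}\,x\,dx .
\]
If it is $\varepsilon$-optimal at $\theta$ and $\theta'$, then $|\theta-\theta'|=O(\sqrt\varepsilon)$. Hence $\Comp^*_\varepsilon=\Omega(\varepsilon^{-1/2})$ for this family.
\end{example}

\section{Removing the Context from a Policy}\label{sec:emulate}
In this section the state $x$ lies in $\R^N$, and the pair $p=(x,\theta)$ ranges over a compact set $\cP\subset\R^N\times\R^d$. The dynamics are
\[
\dot x=f(p,u)=f(p,0)+G(p)u,
\]
where $f$ is continuous and $G(p)\in\R^{N\times m}$ has rank $m\ge3$. Superscripts on velocity vectors denote coordinates.

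Given $w(x,\theta)$, we seek $\pi(x)$ and a small function $h(x,\theta)$ with
\[
|\pi-w|^2+\partial_xh\,f(p,\pi)\le\varepsilon .
\]
Integrating this inequality shows that $\pi$ is close to $w$ in mean square along every trajectory of every plant.

\subsection{Fast Variables}
Let $\T=\R/\mathbb Z$. A list of \emph{fast variables} is a list $y=(y_1,\dots,y_k)$, with $y_j\in\T^{n_j}$, together with linear maps $\ell_j:\R^N\to\R^{n_j}$, called \emph{phases}. Later variables will oscillate faster.

\begin{definition}[Stationary measure]
Let $V(y)\in\R^N$ be continuous. A probability measure for $y$ is \emph{$V$-stationary} if
\begin{equation}
\E\bigl[\partial_{y_j}\phi(y_1,\dots,y_j)\,\ell_jV(y)\bigr]=0
\label{eq:stationary}
\end{equation}
for every $j$ and every smooth $\phi$.
\end{definition}

We can multiply $\phi$ by any smooth function of $y_1,\dots,y_{j-1}$. Hence \eqref{eq:stationary} also holds almost surely after conditioning on a $\sigma$-field $\mathcal G$ generated by some of these earlier variables. Let $\omega\in\T$ be a coordinate of $y_j$, and let $\xi$ be the corresponding row of $\ell_j$. Every smooth function of mean zero on $\T$ is a derivative, so for Borel sets $I\subset\T$,
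\begin{equation}
\E[\mathbf 1_{\omega\in I}\,\xi V\mid\mathcal G]=|I|\;\E[\xi V\mid\mathcal G].
\label{eq:flux}
\end{equation}
In particular, if $\xi V$ has constant sign and varies by a factor of at most $3$, then $\omega$ has a density bounded by $3$.

\begin{lemma}[Correctors]\label{lem:corrector}
Let $V(p,y)\in\R^N$ and $g(p,y)\in\R$ be continuous. Suppose $\E\,g(p,y)<0$ for every $p\in\cP$ and every $V(p,\cdot)$-stationary measure. For each $\delta>0$ there are smooth maps $y(x)$ and $h(x,\theta)$ such that, on $\cP$, $|h|+|\partial_\theta h|\le\delta$ and
\[
g(p,y(x))+\partial_xh\,V(p,y(x))<0 .
\]
\end{lemma}
\begin{proof}
Fix $p$. The functions $\sum_j\partial_{y_j}\phi_j\,\ell_jV$, with $\phi_j=\phi_j(y_1,\dots,y_j)$, form a linear space $\mathcal V$. Suppose $g+\mathcal V$ contains no strictly negative function. The Hahn--Banach theorem then gives a probability measure that annihilates $\mathcal V$ and has $\E g\ge0$, contrary to the hypothesis.So suitable $\phi_j$ exist at $p$, and they also work near $p$. A smooth partition of unity gives $\phi_j(p,y_1,\dots,y_j)$ with $g+\sum_j\partial_{y_j}\phi_j\,\ell_jV<0$ for all $p\in\cP$ and all $y$. Set $y_j(x)=\nu^j\ell_jx \bmod 1$ and $h=\sum_j\nu^{-j}\phi_j(p,y_1(x),\dots,y_j(x))$. Then $h$, $\partial_\theta h$, and $\partial_xh-\sum_j\partial_{y_j}\phi_j\,\ell_j$ are all $O(1/\nu)$ on $\cP$. Take $\nu$ large.
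\end{proof}

\subsection{Selecting One Context}
A \emph{frame} is a pair $(F,a)\in GL(N)\times\R^m$. It is \emph{adapted} at $(p,u)$ if $Ff(p,u)$ and $FG(p)a$ are within $0.1$, in the maximum norm, of $(1,\dots,1)$ and $(1,0,\dots,0)$, respectively.

Fix a frame, a number $\Lambda$, and a compact set $\cC\subset\cP\times\R^m$ on which $f\ne0$. In Lemmas~\ref{lem:selector} and~\ref{lem:step}, $C$ denotes constants that depend only on these objects and $f$. The \emph{step length} $r>0$ is below a threshold that depends only on the same objects. After a linear change of state coordinates, $F=I$.

The next assumption describes an input with two variables, $z$ and $e$, that we may choose as functions of the state alone.

\begin{assumption}[Data of one step]\label{ass:step}
The input has the form
\[
U(p,z,e)=R(p,z)+c(p)+H(\theta)e .
\]
(i) $R$ is smooth on $\R^{N+d}\times\R^m$. For $p\in\cP$, $R(p,\cdot)$ is a diffeomorphism of $\R^m$, and both it and its inverse are $\Lambda$-Lipschitz.
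(ii) $H(\theta)\in\R^{m\times m'}$ is smooth and has rank $m$ on $\R^d$.
(iii) The maps $c:\cP\to\R^m$ and $b:\R^N\to\R^m$ are continuous, and the \emph{base input} $u_0(p)=U(p,b(x),0)$ satisfies $(p,u_0(p))\in\cC$.
(iv) For each $z$, the affine maps $e\mapsto f(p,U(p,z,e))$ at two distinct points of $\cP$ with the same $x$ are not proportional.
\end{assumption}

The first construction adds nearly $ra$ to the input for contexts close to a chosen one, and has almost no effect on distant contexts.

\begin{lemma}[Selector]\label{lem:selector}
Let Assumption~\ref{ass:step} hold. Suppose the frame is adapted at $(p_0,u_0(p_0))$, where $p_0=(x_0,\theta_0)$. Let $\cN$ be a neighborhood of $p_0$ in $\cP$, and let $0<\gamma\le r/C$.

There are neighborhoods $O'$ of $x_0$ and $\cN'$ of $p_0$, fast variables $y$, and continuous functions $s\in[0,1]$, $z$, $e$ of $(\sigma,y)$, where $\sigma\in[0,1]$, with the following properties. The three functions vanish at $\sigma=0$. With $u=U(p,b(x)+z,e)$, we have $|z|+|u-u_0|\le Cr$ and $|e|\le\gamma$. For every $p\in\cP$ with $x\in O'$, every $\sigma$, and every $f(p,u)$-stationary measure:
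\begin{enumerate}
\item[(a)] $\E|u-u_0-sra|\le C\gamma$;
\item[(b)] $\E s\le\gamma$ if $p\notin\cN$;
\item[(c)] $\E s\ge0.9$ if $p\in\cN'$ and $\sigma=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the smooth path $z(s)$, $s\in\R$, by
\[
R(p_0,b(x_0)+z(s))=R(p_0,b(x_0))+sra .
\]
Then $|z(s)|\le Cr|s|$. Choose open sets $O_1\ni x_0$ and $\Omega\ni\theta_0$ such that every $p\in\cP\cap(O_1\times\Omega)$ lies in $\cN$ and satisfies
\begin{equation}
|U(p,b(x)+z(s),0)-u_0(p)-sra|\le\gamma
\label{eq:straight}
\end{equation}
for $s\in[0,1]$. Call $\theta$ \emph{distant} if $(x_0,\theta)\in\cP$ and $\theta\notin\Omega$. The distant contexts form a compact set. For $p=(x_0,\theta)$, write
\[
f\bigl(p,U(p,b(x_0)+z(s),e)\bigr)=X_\theta(s)+\Gamma_\theta e,
\]
where $\Gamma_\theta=G(p)H(\theta)$ has rank $m$.

\emph{Tests.} A \emph{test} is a triple $(e_0,e_1,S)$ with $S\in\R^{2\times N}$. The vectors $e_0,e_1$ lie in an open ball about $0$ on which $|e|\le\gamma$ and $|H(\theta)e|\le\gamma$ for all contexts in $\cP$. Put
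\begin{gather*}
\tau=X_{\theta_0}(1)+\Gamma_{\theta_0}e_1,\qquad \Pi_\tau=|\tau|^2I-\tau\tau^\top,\\
Z_\theta(s)=\Pi_\tau\bigl(X_\theta(s)+\Gamma_\theta((1-s)e_0+se_1)\bigr),\\
W_\theta(s)=SZ_\theta(s)\in\R^2 .
\end{gather*}
A context \emph{passes} the test if $W_\theta$ vanishes somewhere on $[0,1]$.

The map $X_{\theta_0}$ is affine in $s$, so $W_{\theta_0}(s)=(1-s)W_{\theta_0}(0)$. Adaptedness and $\gamma\le r/C$ give $\tau\ne0$ and $Z_{\theta_0}(0)\ne0$. Draw a sequence of independent tests from a distribution with a density. Almost surely, every $W_{\theta_0}(0)$ is nonzero and has irrational slope.

We claim that, almost surely, every distant context passes at most $k_0$ of the tests, where $k_0$ depends only on the dimensions.

First consider zeros with $s<1$. We have $X_\theta(s)=X+GR(x_0,\theta,b(x_0)+z(s))$ for some $X\in\R^N$. Regard $\theta$, $X$, and the rank-$m$ matrix $G$ as free parameters, of total dimension $k_1=d+N+Nm$. The condition $W=0$ has two cases. Either $Z\ne0$ and $SZ=0$, an equation of rank $2$ in $S$; or $Z=0$, an equation of rank at least $m-1\ge2$ in $e_0$.

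Take $k$ tests, each with its own unknown $s\in(-1,1)$, and fix a case for each. Locally, the solutions lie in the zero set of $2k$ smooth functions with independent differentials. They therefore lie in countably many manifolds whose dimension is that of the space of $k$ tests plus $k_1+k-2k$. For $k>k_1$, their projection to that space is a null set. So at most $k_1$ tests are passed with $s<1$.

Next consider zeros at $s=1$. The vector $W_\theta(1)$ is linear in the matrix $M=[X_\theta(1)\ \Gamma_\theta]$ and polynomial in the test. Let $M_0$ be this matrix at $\theta_0$. If some $M$ gives zero for all tests, then $Mq\wedge M_0q=0$ for all vectors $q$. This forces $M\in\R M_0$, because $\operatorname{rank}M_0\ge2$: when $M_0q$ and $M_0q'$ are independent, the proportionality factors at $q$, $q'$, and $q+q'$ must agree.

Thus each new test almost surely lowers the dimension of the space of matrices that pass all tests so far, until that space is $\R M_0$. This applies to every finite subset of the tests. By Assumption~\ref{ass:step}(iv), a distant context passes fewer than $N(m'+1)$ tests at $s=1$. The claim follows. Fix a sequence with these properties.

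\emph{Construction.} Take an integer $Q>6k_0/\gamma$. The first fast variable is $y_0\in\T^N$, with phase $I$. Divide $\T^N$ into $Q^N$ equal cubes and assign a different test to each. For test $i$, add a fast variable $y_i\in\T^2$ with phase $S\Pi_\tau$.

Let $\psi(y_0)\in[0,1]$ be continuous and vanish on the faces of the cubes. Let it equal $1$ unless some coordinate is within $1/(100NQ)$ of a multiple of $1/Q$. Let $\zeta:\R^2\to[0,1]$ be smooth, supported in the open unit disc, and equal to $1$ near $0$. For small $\rho>0$, regard $\zeta(\cdot/\rho)$ as a function on $\T^2$. When $y_0$ lies in cube $i$, use test $i$ and set
\begin{align*}
s&=(2\sigma\psi-1)_+\,\zeta(y_i/\rho),\qquad z=z(s),\\
e&=\min\{2\sigma\psi,1\}\,\bigl((1-s)e_0+se_1\bigr).
\end{align*}

Consider a stationary measure at $(x_0,\theta)$, and condition on $y_0$ in cube $i$. Put $\sigma'=(2\sigma\psi-1)_+$. If $\sigma'=0$, then $s=0$. Otherwise, \eqref{eq:stationary} says that the conditional law of $y_i$ is invariant under the smooth flow
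\begin{equation}
\dot y_i=W_\theta\bigl(\sigma'\zeta(y_i/\rho)\bigr).
\label{eq:planar}
\end{equation}

\emph{The chosen context.} Let $p=p_0$ and $\sigma=1$. All velocity coordinates lie in $[1/2,3/2]$. By \eqref{eq:flux}, $\psi=1$ with probability at least $0.94$. On that event, the field \eqref{eq:planar} is $(1-s)W_{\theta_0}(0)$.

If $\mu$ is invariant for this field, then $(1-s)\mu$ is invariant for an irrational linear flow. It is therefore a multiple of Lebesgue measure. It vanishes on an open set, so it is zero. Hence $s=1$ almost surely on that event, and $\E s\ge0.94$.

\emph{Distant contexts.} Since $f\ne0$ on $\cC$ and $r$ is small, some velocity coordinate has constant sign and varies by a factor of at most $3$. By \eqref{eq:flux}, each cube has probability at most $3/Q$.

By compactness, there is $\gamma'>0$ such that each distant $\theta$ has $\min_{[0,1]}|W_\theta|\ge\gamma'$ for all but $k_0$ of the $Q^N$ tests. The exceptional cubes have total probability less than $\gamma/2$.

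For any other test, the planar field $W_\theta(\sigma'\zeta(\cdot))$ has no zeros. By the Poincar\'e--Bendixson theorem, and because a periodic orbit encloses a zero, every forward orbit leaves the closed unit disc. Compactness bounds the exit time by a number $T$, uniformly in the test, $\theta$, $\sigma'$, and the starting point. After leaving, the orbit is a ray and does not return.

Under \eqref{eq:planar}, each visit to the disc of radius $\rho$ therefore lasts at most $T\rho$. For $\rho<1/4$, the time between visits is bounded below independently of $\rho$. So every invariant measure gives the disc mass $O(\rho)$. For small $\rho$, we obtain $\E s<\gamma$ for every distant context and every $\sigma$.

\emph{Nearby points.} The triples $(p,\sigma,\mu)$ with $\mu$ stationary form a compact set. Hence $\E s\le\gamma$ persists for all $\theta\notin\Omega$ when $x$ lies in a neighborhood $O'\subset O_1$ of $x_0$. This gives (b). In the same way, (c) holds on a neighborhood $\cN'$ of $p_0$. For $\theta\in\Omega$, (a) follows from \eqref{eq:straight}. For $\theta\notin\Omega$, it follows from $|u-u_0|\le\gamma+Crs$ and $\E s\le\gamma$.
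\end{proof}

\subsection{Removing One Small Term}
The neighborhood $\cN'$ can be very small, so many selectors may be needed. Sharing time among them would dilute their effect. We place them in series instead, so that any one of them can block the flow. As a result, the bound on $\alpha$ below does not depend on how irregular $\alpha$ is.

\begin{lemma}[One step]\label{lem:step}
Let Assumption~\ref{ass:step} hold. Let $\alpha:\cP\to[0,r^2/100]$ be continuous, and suppose the frame is adapted at $(p,u_0(p))$ whenever $\alpha(p)>0$. Let $O\subset\R^N$ be an open set containing the states of all such $p$. Let $q(p,u)$ be continuous, with $q(p,u)-|u|^2$ affine in $u$.

For each $\delta>0$ there are continuous $b'(x)$ and $e(x)$ and a smooth $h(x,\theta)$ such that $u_1=U(p,b'(x),e(x))$ satisfies
\begin{equation}
q(p,u_1)+\partial_xh\,f(p,u_1)\le q(p,u_0+\alpha a)+|a|^2r\alpha+\delta
\label{eq:step}
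\end{equation}
on $\cP$. Moreover, $b'=b$ outside $O$, $|b'-b|\le Cr$, and $|e|\le\delta$. On $\cP$ we have $|u_1-u_0|\le Cr$ and $|h|+|\partial_\theta h|\le\delta$.
\end{lemma}
\begin{proof}
Write $f_0=f(p,u_0)$ and $v=G(p)a$.

\emph{Weights.} Take a grid $\lambda_1,\dots,\lambda_L$ of $[1/2,2]$ with spacing at most $r/10$ and $L\le20/r$. Define the covectors $\xi_lV=V^1-\lambda_lV^2$. On $\operatorname{supp}\alpha$, adaptedness gives $\xi_lv\ge0.7$. There, define $s_l(p)$ by
\begin{equation}
\xi_l(f_0+srv)=r(s-s_l)\,\xi_lv\quad\text{for all }s.
\label{eq:threshold}
\end{equation}
The number $(f_0^1+rv^1/2)/(f_0^2+rv^2/2)$ is within $r/20$ of some $\lambda_l$. For this $l$ we have $|s_l-1/2|<0.1$.

Let $\chi_l$ be a partition of unity on $\operatorname{supp}\alpha$ subordinate to the sets $\{|s_l-1/2|<0.1\}$. Put
\[
\Phi_p(s)=\frac{s}{f_0^2+srv^2},\qquad
\beta_l=\chi_l\,\frac{\Phi_p(\alpha/r)}{\Phi_p(s_l)},
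\]
and extend $\beta_l$ by zero. These functions are continuous, and $0\le\beta_l\le4\alpha/r\le1/L$. On $\operatorname{supp}\alpha$,
\begin{equation}
\textstyle\sum_l\beta_l\,\Phi_p(s_l)=\Phi_p(\alpha/r).
\label{eq:weights}
\end{equation}

\emph{Construction.} Fix a small $\gamma>0$ and an integer $J\ge1/\gamma$. For $l\le L$ and $j\le J$, define
\[
\mathcal A_{lj}=\{\beta_l\ge\tfrac{j}{LJ}\},\qquad
\mathcal A'_{lj}=\{\beta_l>\tfrac{j-1}{LJ}\}.
\]
Apply Lemma~\ref{lem:selector} at each point of $\mathcal A_{lj}$, with $\cN=\mathcal A'_{lj}$. Choose a cutoff in $x$ that is supported in $O'\cap O$ and equals $1$ near $x_0$. Shrink $\cN'$ so that this cutoff is $1$ on it. Keep finitely many selectors whose sets $\cN'$ cover the compact set $\mathcal A_{lj}$.

The fast variables are, in order: $\omega_0\in\T$ with phase $V\mapsto V^2$; then $\omega_1,\dots,\omega_L\in\T$ with phases $\xi_1,\dots,\xi_L$; then the variables of all the selectors.

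Divide the circle of $\omega_0$ into $LJ$ equal arcs $I_{lj}$. For $\omega_0\in I_{lj}$, divide the circle of $\omega_l$ into one arc for each selector of $\mathcal A_{lj}$ and one empty arc. On the empty arc, set $s,z,e$ to zero. On any other arc use its selector, with $\sigma$ equal to the product of three continuous cutoffs with values in $[0,1]$:
\begin{itemize}
\item the selector's cutoff in $x$;
\item a cutoff in $\omega_l$ that vanishes at the ends of the arc and equals $1$ on a subarc;
\item a cutoff in $\omega_0$ that vanishes at the ends of $I_{lj}$ and equals $1$ on a fraction $1-\gamma$ of it, called its \emph{plateau}.
\end{itemize}
This defines continuous functions $s,z,e$ of $x$ and the fast variables. They do not depend on $\theta$. Let $u=U(p,b(x)+z,e)$ and $V=f(p,u)$.

\emph{Blocking.} Fix $p$ and a $V$-stationary measure. Conditional on $\omega=(\omega_0,\dots,\omega_L)$, the variables of the selector in use have a stationary law. Lemma~\ref{lem:selector}(a) gives
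\begin{equation}
\E\bigl[\,|u-u_0-sra|\bigm|\omega\bigr]\le C\gamma .
\label{eq:near}
\end{equation}
Put $\bar s(\omega_0)=\E[s\mid\omega_0]$. By Lemma~\ref{lem:selector}(b), $\bar s\le\gamma$ on $I_{lj}$ if $p\notin\mathcal A'_{lj}$.

Suppose that $p\in\mathcal A_{lj}$ and that $\omega_0$ lies in the plateau of $I_{lj}$. Then $0.4<s_l<0.6$. Some selector has $p\in\cN'$. On its subarc, Lemma~\ref{lem:selector}(c), \eqref{eq:threshold}, and \eqref{eq:near} give $\E[\xi_lV\mid\omega]>0$, provided $\gamma\le r/C$. On the empty arc, $\xi_lV=\xi_lf_0<0$.

Applying \eqref{eq:flux} to these two arcs shows that $\E[\xi_lV\mid\omega_0]$ is both nonnegative and nonpositive. It is therefore zero, and \eqref{eq:threshold} and \eqref{eq:near} give
\[
\bar s(\omega_0)=s_l+O(\gamma/r).
\]

\emph{Averaging.} If $\alpha(p)=0$, then $p$ lies in no $\mathcal A'_{lj}$, so $\E s\le\gamma$. Suppose $\alpha(p)>0$. Then $V^2\in[1/2,3/2]$, and \eqref{eq:flux} shows that $\omega_0$ has density $\E[V^2]/\E[V^2\mid\omega_0]$. Integrating $\bar s$ against this density and using \eqref{eq:near} gives
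\[
\Phi_p(\E s)=\int_\T\Phi_p(\bar s(\omega_0))\,d\omega_0+O(\gamma).
\]
For each $l$, exactly $\lfloor LJ\beta_l\rfloor$ indices $j$ have $p\in\mathcal A_{lj}$. At most one more has $p\in\mathcal A'_{lj}$. The integral is therefore $\sum_l\beta_l\Phi_p(s_l)+O(\gamma/r)$. Since $\Phi_p$ is uniformly bi-Lipschitz on $[0,1]$, \eqref{eq:weights} yields $\E s=\alpha/r+O(\gamma/r)$.

In both cases, \eqref{eq:near} and $\operatorname{Var}(s)\le\E s$ give
\[
\E\,q(p,u)\le q(p,u_0+\alpha a)+|a|^2r\alpha+C_q\gamma ,
\]
where $C_q$ may depend on $q$ but not on $\gamma$. Take $\gamma\le\delta$ with $C_q\gamma<\delta$, and apply Lemma~\ref{lem:corrector}. Substituting its map $y(x)$ into $b(x)+z$ and $e$ gives $b'(x)$ and $e(x)$.
\end{proof}

\subsection{The Imitation Theorem}
\begin{assumption}[Separated contexts]\label{ass:separate}
There is $\kappa>0$ such that, for all $(x,\theta),(x,\theta')\in\cP$ and all $\lambda\in\R$,
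\[
|f(x,\theta,\cdot)-\lambda f(x,\theta',\cdot)|\ge\kappa|\theta-\theta'| .
\]
The norm of an affine map is that of its coefficient matrix.
\end{assumption}

Let $\cU\subset\R^N\times\R^m$ be a bounded open set such that $f(x,\theta,u)\ne0$ whenever $(x,\theta)\in\cP$ and $(x,u)\in\cU$. A continuous map $w:\cP\to\R^m$ is \emph{admissible} if $(x,w(x,\theta))\in\cU$ on $\cP$. It is \emph{blind} if it does not depend on $\theta$.

\begin{theorem}[Blind imitation]\label{thm:emulate}
Let $G$ have rank $m\ge3$, and let Assumption~\ref{ass:separate} hold. Suppose $w$ is homotopic through admissible maps to a blind map $w_0$. For every $\varepsilon>0$ there are smooth maps $\pi(x)$ and $h(x,\theta)$ such that, on $\cP$,
\begin{equation}
|\pi-w|^2+\partial_xh\,f(p,\pi)\le\varepsilon,\qquad |h|+|\partial_\theta h|\le\varepsilon .
\label{eq:emulate}
\end{equation}
Moreover, $\pi$ is homotopic to $w_0$ through admissible blind maps.
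\end{theorem}
\begin{proof}
Let $w_t$ be the homotopy, with $w_1=w$. By uniform approximation we may take it polynomial in $(t,p)$, with $w_0$ still blind. This changes \eqref{eq:emulate} arbitrarily little, because $\cU$ is bounded.

For $\rho>0$, let $\cK$ be the compact set of pairs $(x,u)$ with $|u-w_t(x,\theta)|\le\rho$ for some $t\in[0,1]$ and some $(x,\theta)\in\cP$. Let $\cK_i$ be its closed $i\rho$-neighborhood. Fix $\rho$ so that $\cK_4\subset\cU$. Put $\cC=\{(p,u):p\in\cP,\ (x,u)\in\cK_4\}$.

Let $\chi$ be a smooth function supported in the ball of radius $\rho$, with $\chi(0)=1$. Let $R_t(p,\cdot)$ be the flow from time $0$ of the field $z\mapsto\chi(z-w_t(p))\,\partial_tw_t(p)$. Then
\[
R_0(p,z)=z,\qquad R_t(p,w_0(x))=w_t(p).
\]
For $p\in\cP$, the map $R_t(p,\cdot)$ fixes every $z$ with $(x,z)\notin\cK$, and so it preserves the fiber of $\cK$. Assumption~\ref{ass:step}(i) holds with one $\Lambda$ for all $t$.

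\emph{Frames.} At each $(p,u)\in\cC$, choose a basis $a_1,\dots,a_m$ of $\R^m$ such that no $G(p)a_i$ is parallel to $f(p,u)$. Each $\pm a_i$ belongs to a frame that is adapted near $(p,u)$. Take a finite smooth partition of unity, and split the coordinates of a vector in each basis into positive and negative parts. This gives finitely many frames $(F_k,a_k)$ and a decomposition
\[
\textstyle\Delta=\sum_k\alpha_k(p,u,\Delta)\,a_k,\qquad (p,u)\in\cC,\ \Delta\in\R^m .
\]
Each $\alpha_k$ is a smooth nonnegative function of $(p,u)$ times the positive part of a linear function of $\Delta$. There is $\rho'>0$ such that, if $\alpha_k(p,u,\Delta)>0$, then frame $k$ is adapted at $(p,u')$ whenever $|u'-u|\le\rho'$. From now on, $C$ may depend on all these fixed objects.

\emph{One round.} Say that an input map $u(p)$ has \emph{excess} at most $\mathcal E$, with corrector $h$, if $|u-w|^2+\partial_xh\,f(p,u)\le\mathcal E$ on $\cP$. Suppose this holds for $\bar u+\Delta$, where
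\[
\bar u=R(p,b(x))+c(p),\qquad (x,\bar u)\in\cK_3,\qquad |\Delta|\le r^2/C .
\]
Fix the functions $\alpha_k(p)=\alpha_k(p,\bar u(p),\Delta(p))$. Remove the terms $\alpha_ka_k$ one at a time by Lemma~\ref{lem:step}. At step $k$, include in $c$ the remaining terms $\sum_{i>k}\alpha_ia_i$ and the terms $H(\theta)e(x)$ produced so far. Use $q(p,u)=|u-w|^2+\partial_xh\,f(p,u)$ with the current corrector, and then add the new corrector to it.

Every base input in the round is within $Cr$ of $\bar u$. For small $r$, it therefore stays in $\cC$, and the frames stay adapted. Provided Assumption~\ref{ass:step}(iv) holds, the round removes $\Delta$ and moves $b$ by at most $Cr$. It adds a term $H(\theta)e(x)$ with $|e|\le C\delta$. By \eqref{eq:step}, it raises the excess by at most
\begin{equation}
Cr\sup|\Delta|+C\delta .
\label{eq:round}
\end{equation}

\emph{Undoing the homotopy.} Take $e=(e_0,E)\in\R^m\times\R^{m\times d}$ and $H(\theta)e=e_0+E\theta$. If $G(p)H(\theta)=\lambda G(p')H(\theta')$, then $G(p)=\lambda G(p')$, and hence $\theta=\theta'$. So Assumption~\ref{ass:step}(iv) holds for every $R$ and $c$.

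Choose $\eta\le r^2/C$ with $1/\eta$ an integer. For $t=1,1-\eta,\dots,0$ we construct inputs of the form
\[
R_t(p,b(x))+H(\theta)e(x).
\]
We maintain $(x,b(x))\in\cK_2$ on $\cP$ and keep $e$ small. At $t=1$, take $b=w_0$ and $e=0$. The excess is then zero, with $h=0$.

To pass from $t$ to $t-\eta$, run one round with $R=R_{t-\eta}$ and $\Delta=R_t(p,b)-R_{t-\eta}(p,b)$. Here $|\Delta|\le C\eta$, and $\Delta$ vanishes unless $(x,b(x))\in\cK$. Throughout the round we may use
\[
O=\{x:\operatorname{dist}((x,b(x)),\cK)<\rho\},
\]
defined with the value of $b$ at the start of the round. If $Cr\le\rho$, the new $b$ and the segment joining it to the old one stay in $\cK_2$.

There are $1/\eta$ rounds. By \eqref{eq:round}, the final excess is at most $Cr+C\delta/\eta$, and $|e|\le C\delta/\eta$. The final input is $b(x)+e_0(x)+E(x)\theta$.

\emph{The last round.} Now take $R(p,z)=z$, $H=I$, $O=\R^N$, $\bar u=b+e_0$, and $\Delta=E(x)\theta$. The map $\bar u$ is blind. So at every step of this round, $c$ is Lipschitz in $\theta$ with constant $C|E|$.

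Suppose Assumption~\ref{ass:step}(iv) fails at $p=(x,\theta)$ and $p'=(x,\theta')$, with factor $\lambda$. Then $G(p)=\lambda G(p')$, and
\[
f(p,\cdot)-\lambda f(p',\cdot)=G(p)\bigl(c(p')-c(p)\bigr).
\]
Assumption~\ref{ass:separate} gives $\kappa\le C|E|$, which is false for small $\delta$. The round can therefore be carried out. It yields a blind input $\pi$, joined to $b$ by a segment in $\cK_4$.

Choose $r$ small, then $\eta$, and then $\delta$. The total excess is less than $\varepsilon$, and the sum of the correctors satisfies the second bound in \eqref{eq:emulate}. The segments used above give the homotopy from $w_0$ to $\pi$. Finally, replace $\pi$ by a sufficiently close smooth approximation.
\end{proof}

\section{Task-Space Complexity}\label{sec:complexity}
\subsection{A Bound Independent of the Tolerance}
We return to linear tasks. At a single state, the dynamics reveal only $Ax$ and $B$, so Theorem~\ref{thm:emulate} does not apply directly. However, a policy that may read $Ax$ can treat it as an extra state, whose dynamics reveal $A^2x$ and $AB$. We add such states until they determine the task, and then remove them one at a time.

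\begin{prop}[When one policy suffices]\label{prop:one}
Let Assumption~\ref{ass:linear} hold, with $\Theta$ normalized. Suppose that:
(i) no two tasks have input matrices $B$ and $-B$;
(ii) there is a homotopy $w_t:S^{n-1}\times\Theta\to\R^m$, with $w_1(x,\theta)=-K_\theta x$ and $w_0$ independent of $\theta$, such that $A'x+B'w_t(x,\theta)\ne0$ for all $t,x,\theta$ and all $(A',B')\in\Theta$.

Then for each $\varepsilon>0$ one policy is $\varepsilon$-optimal on all of $\Theta$. It can be taken globally Lipschitz, smooth away from $0$, and exponentially stabilizing.
\end{prop}
\begin{proof}
For $x\ne0$, write $\hat x=x/|x|$, $u=|x|z$, and $w=-K_\theta\hat x$. Define
\begin{gather*}
Y_0=(\hat x,\ \cos\log|x|,\ \sin\log|x|),\\
\vartheta_k=(A^k\hat x,\ A^{k-1}B),\qquad Y_k=(Y_{k-1},\vartheta_k).
\end{gather*}
As $x$ and $\theta$ vary, $(Y_k,\vartheta_{k+1})$ ranges over a compact set $\cP_k$. Put $v=A\hat x+Bz$. Then
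\begin{align*}
\tfrac{d}{dt}\log|x|&=\hat x^\top v,\\
\tfrac{d}{dt}A^k\hat x&=A^{k+1}\hat x+A^kBz-(\hat x^\top v)A^k\hat x .
\end{align*}
Thus $\dot Y_k=f_k(Y_k,\vartheta_{k+1},z)$, where $f_k$ is continuous and affine in $z$. We treat $Y_k$ as the state and $\vartheta_{k+1}$ as the context.

\emph{Hypotheses of Theorem~\ref{thm:emulate}.} The linear map $v\mapsto\dot Y_0$ is an isometry that depends only on $Y_0$. Hence the input matrix of $f_k$ has rank $m$, and $f_k\ne0$ when $v\ne0$.

Let $\cU_k$ consist of the pairs $(Y_k,z)$ with $|Y_k|<C_0$, $|z|<C_0$, and $A'\hat x+B'z\ne0$ for all $(A',B')\in\Theta$. Here $\hat x$ denotes the first $n$ coordinates of $Y_k$. This set is open and bounded. For large $C_0$, the homotopy in (ii) takes values in it.

To check Assumption~\ref{ass:separate}, let $D=|f_k(Y_k,\vartheta,\cdot)-\lambda f_k(Y_k,\vartheta',\cdot)|$. If $k\ge1$, the component $\dot Y_0$ is the same for both contexts, so $|1-\lambda|\le D$. The component $\frac{d}{dt}A^k\hat x$ then gives $|\vartheta-\vartheta'|\le CD$.

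If $k=0$, then $D=|\vartheta-\lambda\vartheta'|\ge|B-\lambda B'|$. For $\lambda\ge0$, normalization again gives $|1-\lambda|\le D$, and so $|\vartheta-\vartheta'|\le CD$. For $\lambda<0$, condition (i) and compactness bound $D$ away from zero.

\emph{Induction.} For a function $h(x,\theta)$, let $\mathcal L_zh=|x|\,\partial_xh\,v$ be its derivative along the plant. Fix $\delta>0$. For $k=n+1,n,\dots,0$ we construct continuous $\pi_k(Y_k)$ and $h_k(x,\theta)$ with
\begin{equation}
|\pi_k-w|^2+\mathcal L_{\pi_k}h_k\le\delta_k,\qquad |h_k|\le\delta_k,
\label{eq:induct}
\end{equation}
where $\delta_k=2(n+1-k)\delta$. Each $h_k$ will be a smooth function of $(Y_0,\theta)$. Each $\pi_k$ will be homotopic to $w_0(\hat x)$ through admissible functions of $Y_k$.

The vector $Y_{n+1}$ contains $B,AB,\dots,A^nB$. By controllability it determines $\theta$ continuously. We can therefore take $\pi_{n+1}=w$ and $h_{n+1}=0$, with the homotopy in (ii).

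Suppose $\pi_{k+1}$ and $h_{k+1}$ are given. The expression $|z-w|^2+\mathcal L_zh_{k+1}$ is quadratic in $z$ with bounded coefficients. So there is $C_\delta$ such that, for all $z$,
\[
|z-w|^2+\mathcal L_zh_{k+1}\le\delta_{k+1}+\delta+C_\delta|z-\pi_{k+1}|^2 .
\]
Apply Theorem~\ref{thm:emulate} to $\pi_{k+1}$ on $\cP_k$, with tolerance $\varepsilon'$. It gives a smooth $\pi_k(Y_k)$, its homotopy, and a corrector $h(Y_k,\vartheta_{k+1})$. Along the plant,
\[
\mathcal L_{\pi_k}h=\partial_Yh\,f_k+\partial_\vartheta h\,\dot\vartheta_{k+1}.
\]
The last term is $O(\varepsilon')$, because $|\partial_\vartheta h|\le\varepsilon'$ and $|\pi_k|<C_0$. Hence $h_k=h_{k+1}+C_\delta h$ satisfies \eqref{eq:induct} for small $\varepsilon'$.

\emph{The policy.} Set $\pi(x)=|x|\pi_0(Y_0(x))$ and $\pi(0)=0$. This map is smooth with bounded derivative away from $0$, so it is globally Lipschitz. Put $V=x^\top P_\theta x+|x|^2h_0(x,\theta)$. By \eqref{eq:regret} and \eqref{eq:induct},
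\begin{align*}
&|x|^2+|u|^2+\dot V\\
&\quad=|x|^2\bigl(|\pi_0-w|^2+\mathcal L_{\pi_0}h_0+2h_0\,\hat x^\top v\bigr)\le C\delta|x|^2,
\end{align*}
where $C$ does not depend on $\delta$. Also $V=(1+O(\delta))\,x^\top P_\theta x$. For small $\delta$, this proves global exponential stability. Integration bounds the cost by $V(x_0)/(1-C\delta)$, which is at most $(1+\varepsilon)x_0^\top P_\theta x_0$.
\end{proof}

\begin{theorem}[Bounded task-space complexity]\label{thm:bounded}
Every controllable pair $(A_0,B_0)$ with $\operatorname{rank}B_0=m\ge3$ has a compact neighborhood $\Theta_0$, in the space of all pairs, such that $\Comp^*_\varepsilon(\Theta_0)=1$ for every $\varepsilon>0$. Consequently, under Assumption~\ref{ass:linear},
\[
\sup_{\varepsilon>0}\ \Comp^*_\varepsilon(\Theta)<\infty .
\]
Both statements hold with globally Lipschitz policies.
\end{theorem}
\begin{proof}
Let $K_0$ be the optimal gain at $(A_0,B_0)$. The matrix $A_0-B_0K_0$ is invertible, and $K_\theta$ is continuous. So on a small compact neighborhood $\Theta_0$, the matrix $A'-B'((1-t)K_0+tK_\theta)$ is invertible for all $t\in[0,1]$ and all $\theta,(A',B')\in\Theta_0$.

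After normalization, $w_t=-((1-t)K_0+tK_\theta)x$ satisfies condition (ii) of Proposition~\ref{prop:one}. Condition (i) holds because $\Theta_0$ is small. The choice of $\Theta_0$ does not involve $\varepsilon$. Finitely many such neighborhoods cover a compact task space.
\end{proof}

\begin{remark}[Source-relative loss]\label{rem:source}
The same bound holds for the quantity $\Comp_\varepsilon(\Theta;\Pi)$ of~\cite{cho}, for a suitable design procedure $\Pi$. That quantity is the least number of sources $\theta$ such that every target $\tilde\theta$ has a source with $J(\theta,\pi)-J(\tilde\theta,\pi)\le\varepsilon$ for all $\pi\in\Pi(\theta)$.

Let $J$ be the negative expected cost for an initial law with finite second moment. Let $\Pi$ assign to each task one library member that is $\varepsilon$-optimal there. Among the tasks assigned the same member, choose a source whose performance is within $\varepsilon$ of their infimum. This source covers all of them. There is no conflict with the lower bound in~\cite{cho}, whose hypotheses restrict $\Pi$.
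\end{remark}

\subsection{Exact Complexity for Unknown Actuation}
Now let $A=0$, and let $\Theta$ be a nonempty compact set of invertible $n\times n$ matrices $B$. Such tasks describe, for example, velocity control with uncalibrated actuators.

\begin{definition}[Topological covering number]
Normalize $\Theta$. A closed subset $\mathcal B\subset\Theta$ is \emph{simple} if it contains no pair $\pm B$ and the map
\[
S^{n-1}\times\mathcal B\to\R^n\setminus\{0\},\qquad (x,B)\mapsto B^{-1}x,
\]
is homotopic to a map that does not depend on $B$. Let $\Top(\Theta)$ be the least number of simple sets that cover $\Theta$.
\end{definition}

\begin{theorem}[Exact task-space complexity]\label{thm:exact}
Let $n\ge3$, and let $\Theta\subset GL(n)$ be nonempty and compact. For the tasks $\dot x=Bu$ and every $\varepsilon>0$,
\[
\Comp^*_\varepsilon(\Theta)=\Comp^*_{\rm stab}(\Theta)=\Top(\Theta).
\]
\end{theorem}
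\begin{proof}
By definition, $\Comp^*_{\rm stab}\le\Comp^*_\varepsilon$.

\emph{Upper bound.} Here $P_\theta=(BB^\top)^{-1/2}$, so $BK_\theta$ is positive definite. The segment from $-K_\theta x$ to $-B^{-1}x$ therefore avoids $0$. All input matrices are invertible, so condition (ii) of Proposition~\ref{prop:one} asks only for a nonvanishing homotopy. It holds on each simple set, as does condition (i). Hence $\Comp^*_\varepsilon\le\Top$.

\emph{Lower bound.} Let $\pi$ stabilize $B_0$. Write $\varphi^B_t$ for the flow of $B\pi$ and $\mathbb D$ for the closed unit ball. Global asymptotic stability is uniform on compact sets. So there is $T>0$ with $\varphi^{B_0}_t(\mathbb D)\subset\frac14\mathbb D$ for $t\ge T$. For $B$ near $B_0$, we have $\varphi^B_t(\mathbb D)\subset\frac12\mathbb D$ for $t\in[T,2T]$, and hence for all $t\ge T$.

For $x\in S^{n-1}$, put
\[
\Psi_t(x,B)=\int_0^1B\pi(\varphi^B_{ts}(x))\,ds .
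\]
This equals $B\pi(x)$ at $t=0$ and $(\varphi^B_t(x)-x)/t$ for $t>0$. At $B_0$ it never vanishes, because there are no nonzero equilibria or periodic orbits. For $B$ near $B_0$, it is nonzero on $[0,T]$ by continuity. It is nonzero for $t\ge T$ because $|\varphi^B_t(x)|\le1/2$.

Let $\mathcal O_\pi$ be the union of these open neighborhoods, over all tasks $B_0$ stabilized by $\pi$. We show that each compact $\mathcal B\subset\mathcal O_\pi\cap\Theta$ is simple. One value of $T$ works on all of $\mathcal B$. The homotopy $\Psi_t$, $t\le T$, followed by a segment, joins $B\pi(x)$ to $-x$ without vanishing. Multiplying by $-B^{-1}$ joins $-\pi(x)$ to $B^{-1}x$. If both $B$ and $-B$ belonged to $\mathcal B$, then $x=\varphi^{-B}_T(\varphi^B_T(x))\in\frac12\mathbb D$ for $|x|=1$, which is false.

For a stabilizing library, the sets $\mathcal O_\pi$ cover $\Theta$. Shrinking this open cover to a closed cover gives $\Top\le\Comp^*_{\rm stab}$.
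\end{proof}

\begin{corollary}[Scaling with the dimension]\label{cor:values}
In the setting of Theorem~\ref{thm:exact}, $\Comp^*_\varepsilon(\Theta)\le4n^2$. Let $\operatorname{pow}(i)$ be the largest power of $2$ that divides $i$. Then
\[
\Comp^*_\varepsilon(SO(n))\ \ge\ 1+\sum_{i=1}^{n-1}\operatorname{pow}(i)\ \ge\ \frac n4\lfloor\log_2n\rfloor .
\]
\end{corollary}
\begin{proof}
\emph{Upper bound.} Take a fine centrally symmetric triangulation of the sphere $\{|B|=1\}$, which has dimension $n^2-1$. In the second barycentric subdivision, the closed stars of the barycenters of the original simplices cover the sphere. Stars of distinct simplices of equal dimension are disjoint. This gives $n^2$ classes of small disjoint cells.

Keep the cells that meet $\Theta$. Their convex hulls lie in $GL(n)$. Split each class by the sign of the determinant, and again so as to separate antipodal cells. Each component of $GL(n)$ is path connected, so each resulting union contracts in $GL(n)$ to one matrix. Its intersection with $\Theta$ is simple.

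\emph{Lower bound.} We use two classical facts, with coefficients in $\mathbb Z/2$. First, the cohomology suspensions $c_i\in H^i(SO(n))$ of the Stiefel--Whitney classes of degree $i+1$, for $1\le i<n$, satisfy $c_1\cdots c_{n-1}\ne0$ and $c_i^2=c_{2i}$ when $2i<n$~\cite{mimura}. Second, Stiefel--Whitney classes depend only on the fiber homotopy type of the sphere bundle~\cite{thom}.

Let $\mathcal B\subset SO(n)$ be simple, ignoring the constant normalizing factor. Its homotopy extends to a polyhedral neighborhood $\mathcal B'$, because $\R^n\setminus\{0\}$ is open. The sphere bundle over the suspension of $\mathcal B'$ with clutching map $B\mapsto B^{-1}$ is then fiber homotopy trivial. So every $c_i$ vanishes on $(\mathcal B')^{-1}$.

If $k$ simple sets cover $SO(n)$, the relative cup product shows that every product of $k$ classes $c_i$ is zero. But $c_i$ is the $\operatorname{pow}(i)$-th power of $c_{i/\operatorname{pow}(i)}$. Hence $c_1\cdots c_{n-1}$ is a nonzero product of $\sum_i\operatorname{pow}(i)$ such classes, and $k$ exceeds this sum. The last inequality follows from $\sum_{i<2^j}\operatorname{pow}(i)=j2^{j-1}$.
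\end{proof}

\begin{example}[Unknown orientation in three dimensions]
Let $\Theta=SO(3)$. Corollary~\ref{cor:values} gives the lower bound $4$. The group is a connected three-dimensional manifold and contains no pair $\pm B$. The star construction, applied to a fine triangulation of it, gives four simple sets. So no three policies stabilize all orientations, while for each $\varepsilon>0$ four policies suffice for $\varepsilon$-optimality.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For compact families of controllable linear-quadratic tasks with at least three independent inputs, tightening the tolerance does not force an unbounded library of state-feedback laws. For invertible driftless plants in dimension at least three, the minimum library size is exactly a topological covering number. In these settings, a lower bound that diverges as $\varepsilon\to0$ must come from a restriction on the controllers or on the procedure that designs them.

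These are existence results. The policies vary on very fine spatial scales, and we give no bound on their Lipschitz constants or on the noise and sampling period that they tolerate. The theorems do not cover systems with one or two inputs, which include the two benchmarks of~\cite{cho}. Example~\ref{ex:scalar} shows that the conclusion fails for scalar plants. The remaining cases with one or two inputs, and the trade-off between library size and policy sensitivity, are left open.

\end{document}
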